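# A METHOD OF CENTERS WITH ONE AGGREGATE LINEARIZATION, AND THE STORAGE NEEDED FOR PRIMAL RECOVERY FROM AN INEXACT ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bundle method certifies optimality, and recovers a primal solution, by combining the linearizations it has stored. We study how the number of oracle calls depends on the number $k$ of stored linearizations, for convex programs on a compact set in $\mathbb R^m$. The oracle has an unknown accuracy $\delta$ and need not repeat its answers. Methods are deterministic, and may use unlimited computation and side information to choose trial points. We give a method with $k=1$ that finds an $\epsilon$-certificate in $O(m(1+\delta/\epsilon)^2\log(V/\epsilon))$ calls, where $V\ge\delta$ bounds the variation of the linearizations and $\epsilon/V$ is small. For $\epsilon\ge\delta$ this is optimal even among methods with unlimited storage. For $\epsilon<\delta$ it is optimal up to the logarithm among methods with $k\le m/2$. For fixed $\delta>0$, a bound logarithmic in $1/\epsilon$ is possible if and only if $k\ge m+1$, and without aggregation it requires $k\ge 2m$.

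**Key words.** nondifferentiable optimization, bundle methods, aggregation, approximate subgradients, oracle complexity, column generation

**AMS subject classifications.** 65K05, 90C25, 90C60

## 1. Introduction

Consider the feasible convex program

$$f_*:=\min\{f(u):h(u)\le0,\ u\in C\},\tag{1.1}$$

where $C\subset\mathbb R^m$ is compact and convex with nonempty interior, and $f,h$ are continuous and convex on $C$. We use the inexact oracle of Kiwiel [Kiw08]. Its $t$th call, made at $u^t\in C$, returns affine functions $f_t,h_t$ such that

$$f_t\le f,\quad h_t\le h\ \text{ on }C,\qquad f_t(u^t)\ge f(u^t)-\delta,\quad h_t(u^t)\ge h(u^t)-\delta.\tag{1.2}$$

Write $\operatorname{osc}\phi:=\max_C\phi-\min_C\phi$. We assume that $\operatorname{osc}f_t,\operatorname{osc}h_t\le V$ for a known $V$, and that the unknown accuracy $\delta$ lies in $[0,V]$. Two calls at the same point may give different answers.

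The *record value* is

$$\tau_t:=\min\{f_j(u^j):h_j(u^j)\le0,\ j\le t\}\qquad(\min\emptyset:=\infty),$$

and $\hat u^t$ denotes a trial point that attains it. The *cuts* of call $t$ are $h_t$ and, if $\tau_t<\infty$, also $f_t-\tau_t$. They minorize the improvement function $e(\cdot;\tau):=\max\{f-\tau,h\}$ for every $\tau\le\tau_t$. An *aggregate* is a convex combination of cuts. An aggregate $\bar\ell$ is an *$\epsilon$-certificate* if

$$\bar\ell(u)\ge-\epsilon\quad\text{for all }u\in C.\tag{1.3}$$

This is the counterpart, for compact $C$, of the stopping test of [Kiw08]. Under Slater's condition it proves that $\hat u^t$ is nearly optimal (Lemma 2.1).

In Lagrangian relaxation and column generation, each cut comes with a primal vector, and the weights of a certificate turn these vectors into a nearly optimal primal solution. A primal vector may be far longer than the $m+1$ coefficients of its cut. We therefore count the aggregates that remain available for the certificate, since each requires one stored primal vector.

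A method has *size $k$* if it carries at most $k$ aggregates from one call to the next. After a call it may replace them by any $k$ convex combinations of the stored aggregates and the new cuts, and its certificate must arise in this way. It works *by selection* if it stores only original cuts. Its trial points and weights may depend on the whole history.

Let $N_k=N_k(m,V,\delta,\epsilon)$ be the least $N$ such that, for every $C$, some deterministic method of size $k$ finds an $\epsilon$-certificate within $N$ calls on every instance.

Aggregation was introduced in [Kiw83] to limit storage. Section 4.2 of [Kiw08] shows that one aggregate and the newest cut suffice for convergence with an inexact oracle, and observes that practical speed calls for larger bundles. We determine when a larger bundle is really necessary. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and

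$$\Lambda:=\ln(1+4V/\epsilon).$$

**Theorem 1.1.** *There is an absolute constant $c_0\in(0,1/2]$ such that the following holds for $0\le\delta\le V$ and $0<\epsilon\le c_0V$.*

(i) *$N_1=O(m(1+\delta/\epsilon)^2\Lambda)$, by a method that does not know $\delta$.*

(ii) *$N_k=\Omega(m\Lambda)$ for every $k$, and $N_k=\Omega(m\Lambda+m\delta^2/\epsilon^2)$ for $k\le m/2$.*

(iii) *$N_k>\delta/(8\epsilon)$ for $k\le m$, whereas $N_{m+1}=O(m^3\ln(mV/\epsilon))$.*

(iv) *If $\delta\ge16\epsilon$, a method of size $k<2m$ that works by selection needs more than $(2m-k)\delta/(16\epsilon)$ calls in the worst case.*

Thus, down to the noise level, a single running average is as efficient as an unlimited bundle. Below that level all sizes from $1$ to $m/2$ are equivalent up to the factor $O(\Lambda)$, and linear convergence begins exactly at size $m+1$.

Primal recovery by a running average is standard in subgradient methods [LPS99, BaA00, Nes09]. Its general guarantees are of order $\epsilon^{-2}$, even for exact oracles. Linearly convergent certificates were obtained from cutting-plane methods in [NOR10, RoN23] and extended to inexact oracles in [GGD25]; see also [Gla26]. These constructions assign weights to old cuts afterwards, so the old primal vectors must remain available. The memory lower bounds of [MSSV22, Bla24] concern a different resource, the number of bits needed to locate a solution. We know of no earlier result of type (i) in our model, and of no earlier lower bound on calls that covers all methods of a given size.

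Two features of the model should be stressed. First, our method keeps the coefficients of past cuts as side information and evaluates integrals over $C$. It saves primal storage, and we do not bound its arithmetic work. Second, if an oracle can be made to repeat an answer, then storing a trial point amounts to storing its primal vector. One can then run a cutting-plane method and regenerate the needed vectors at the end. Our results concern oracles without this guarantee, such as time-limited heuristics or outside agents. The lower bounds also hold for single-valued oracles if the method never calls twice at the same point.

Among the tools, the free energy below is that of continuous exponential weights and the entropic barrier [KaV06, BuE19]. The quadratic lower bound borrows the hyperbolic cosine potential and the freezing of coordinates from discrepancy theory [Spe77, LoM15]. The upper bound in (iii) is the method of simplices [YaL82], read as an aggregation rule. The main new device is to borrow the full cutting-plane model and then repay it gradually with fresh cuts.

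Section 2 states the method, and section 3 bounds its number of calls. Section 4 proves the lower bounds. Larger bundles are treated in section 5, and column generation in section 6.

## 2. The method of centers

In sections 2 and 3 we only need $0<\epsilon\le V$. In particular, $\Lambda>1$.

### 2.1. Cuts and certificates

**Lemma 2.1.** *Suppose an $\epsilon$-certificate has been found after $t$ calls, and $h(\mathring u)\le-\sigma<-\epsilon$ for some $\mathring u\in C$. Then $\tau_t<\infty$, $h(\hat u^t)\le\delta$, and*

$$f(\hat u^t)\le f_*+\delta+\epsilon+(\epsilon/\sigma)(f(\mathring u)-f_*).$$

*Proof.* Let $u^*$ solve (1.1), and let $u:=(1-\lambda)u^*+\lambda\mathring u$ with $\lambda\in(\epsilon/\sigma,1]$. Every constraint cut is below $-\epsilon$ at $u$. By (1.3), some objective cut is at least $-\epsilon$ there. Hence

$$\tau_t\le f(u)+\epsilon\le f_*+\lambda(f(\mathring u)-f_*)+\epsilon.$$

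Let $\lambda\downarrow\epsilon/\sigma$ and apply (1.2) at $\hat u^t$. □

Our method uses one cut per call. Let $\ell_t$ be the cut of call $t$ that has the larger value at $u^t$.

**Lemma 2.2.** *For every $t$,*

$$\ell_t(u^t)\ge0,\qquad \max_{j\le t}\ell_j(u^t)\le\ell_t(u^t)+\delta,\qquad \min_C\max_{j\le t}\ell_j\le\delta.\tag{2.1}$$

*Proof.* Either $h_t(u^t)>0$ or $\tau_t\le f_t(u^t)$, which gives the first inequality. With $e(\cdot;\infty):=h$, we have $\ell_j\le e(\cdot;\tau_t)$ for $j\le t$. By (1.2), $e(u^t;\tau_t)\le\ell_t(u^t)+\delta$, which gives the second. For the third, evaluate $e(\cdot;\tau_t)$ at $\hat u^t$ if $\tau_t<\infty$, and at a feasible point otherwise. □

### 2.2. Free energy

For a continuous convex $\Phi$ on $C$, put $\Phi_*:=\min_C\Phi$ and

$$F(\Phi):=-\ln\Big(\frac1{\operatorname{vol}C}\int_Ce^{-\Phi(u)}\,du\Big).$$

Let $\mathbb P$ and $\mathbb E$ refer to the probability density on $C$ proportional to $e^{-\Phi}$. Its mean $x$ is the *center* of $\Phi$. The functional $F$ is monotone, and

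$$F(\Phi')-F(\Phi)=-\ln\mathbb E\,e^{-(\Phi'-\Phi)}.\tag{2.2}$$

**Lemma 2.3.** (i) *$\mathbb E\,e^{\theta(\Phi-\Phi_*)}\le(1-\theta)^{-m}$ for $0\le\theta<1$, and $\mathbb E\Phi\le\Phi_*+m$.*

(ii) *If $\operatorname{osc}\Phi\le SV$ with $S\ge0$, then*

$$\Phi_*\le F(\Phi)\le\Phi_*+2m\Lambda+\epsilon S/4.\tag{2.3}$$

*Proof.* Let $u^*$ minimize $\Phi$. For $\lambda\in(0,1]$, convexity gives

$$\Phi(u^*+\lambda(u-u^*))-\Phi_*\le\lambda(\Phi(u)-\Phi_*).\tag{2.4}$$

(i) Take $\lambda=1-\theta$ and change variables to get

$$\int_Ce^{-\lambda(\Phi-\Phi_*)}\le\lambda^{-m}\int_Ce^{-(\Phi-\Phi_*)}.$$

This is the first claim. The second follows from Jensen's inequality as $\theta\downarrow0$.

(ii) The left inequality is clear. For $\lambda:=m/(m+SV)$, (2.4) shows that $\Phi\le\Phi_*+m$ on a set of relative volume $\lambda^m$. Thus $F(\Phi)\le\Phi_*+m+m\ln(1+SV/m)$. It remains to use

$$1+SV/m\le(1+4V/\epsilon)(1+\epsilon S/(4m)).\qquad\square$$

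We need three facts about a real log-concave random variable $Y$ with mean zero and variance $v^2>0$ [LoV07, section 5]:

- $\mathbb P(Y\ge0)\ge1/e$ (Grünbaum's inequality);
- the density of $Y$ is at most $1/v$;
- $\mathbb P(|Y|>sv)\le e^{1-s}$ for $s\ge0$.

**Lemma 2.4.** *Let $y$ be affine, with standard deviation $v$ under $\mathbb P$.*

(i) *If $w\ge0$ and $wv\le1/2$, then $\mathbb E\,e^{-wy}\le\exp(-wy(x)+6w^2v^2)$.*

(ii) *Let $\psi\ge0$ and $a,\beta>0$ satisfy $\mathbb E\psi\le a$, $y(x)\ge-a$ and $\beta a\ge1$. If $v>100a$, then*

$$\mathbb E\,e^{-\beta(y-\psi)_+}\le e^{-1/12}.$$

*Proof.* We may assume $v>0$. The variable $Y:=y-y(x)$ is log-concave with mean zero.

(i) The tail bound gives $\mathbb E|Y|^j\le e\,j!\,v^j$. Hence

$$\mathbb E\,e^{-wY}\le1+e\sum_{j\ge2}(wv)^j\le1+6w^2v^2.$$

(ii) The first two facts give $\mathbb P(y\ge9a)\ge\mathbb P(Y\ge v/10)\ge1/e-1/10$. By Markov's inequality, $\mathbb P(\psi>8a)\le1/8$. So $y-\psi\ge a$ with probability at least $0.14$. The expectation is therefore at most $1-0.14(1-1/e)<e^{-1/12}$. □

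### 2.3. An overview of the method

We work with the shifted cuts $r_t:=\ell_t+\epsilon$. The *model* $M$ is the maximum of the shifted cuts received so far. It serves only as side information. The method also maintains a nonnegative combination $L$ of shifted cuts, with total weight $W$. When $W>0$, the one stored aggregate is $L/W-\epsilon$. It is an $\epsilon$-certificate as soon as $L\ge0$ on $C$.

After an initial search that makes $M$ nonnegative, the trial points are centers of

$$\Phi:=L+\beta M,\qquad\beta>0.\tag{2.5}$$

The term $\beta M$ acts as a loan. It confines the trial points to a region where new cuts vary little, but it may not appear in the certificate.

In the *filling mode*, $\beta$ is fixed and cuts are added to $L$ until $F(\Phi)$ is large. In the *repayment mode*, a portion $wM$ of the loan is replaced by $wr$, where $r$ is the new shifted cut. Each such step reduces $\beta$ by a fixed factor and costs at most one unit of $F$. In either mode, a cut that varies too much gets weight zero. By Lemma 2.4(ii), such a cut raises the model enough to increase $F$ by a constant.

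### 2.4. The method

**Algorithm 2.5.**

**Step 0** (*initialization*). Set $B:=1000m\Lambda$ and $\Delta:=\epsilon$.

**Step 1** (*localization*). Call the oracle at the centroid of

$$K:=\{u\in C:\ell_j(u)\le0\text{ for all previous calls }j\},$$

and update $M$. Repeat until $M\ge0$ on $C$.

**Step 2** (*new stage*). Set $L:=0$, $W:=0$, $\beta:=m/\Delta$, and enter the filling mode.

**Step 3** (*mode and stopping tests*). If $F(\Phi)\ge B$ in the filling mode, enter the repayment mode. If $\beta\le m/(3V)$, stop and return $L/W-\epsilon$.

**Step 4** (*trial point*). Call the oracle at the center $x$ of $\Phi$, and let $r$ be the new shifted cut.

**Step 5** (*noise test*). If $M(x)>r(x)+\Delta$, set $M:=\max\{M,r\}$, double $\Delta$, and go to Step 2.

**Step 6** (*weight selection*). Define

$$\begin{aligned}
y&:=r,& a&:=r(x)+2\Delta,& w&:=r(x)/(12\cdot10^4a^2)&&\text{(filling)},\\
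y&:=r+(L-\Phi_*)/\beta,& a&:=m/\beta,& w&:=1/(400a)&&\text{(repayment)}.
\end{aligned}$$

If the standard deviation of $y$ exceeds $100a$, reset $w:=0$ (*null step*). Otherwise the step is *serious*.

**Step 7** (*update*). Set $L:=L+wr$, $W:=W+w$ and $M:=\max\{M,r\}$. In the repayment mode, also set $\beta:=\beta-w$. Go to Step 3.

*Remark 2.6.* (i) The method has size one. A cut receives its weight on arrival, and within a stage the relative weights of old cuts never change.

(ii) As in [Kiw08], noise is detected when the model exceeds a reported value. Here the response is to double the estimate $\Delta$ of $\delta$.

## 3. Efficiency

### 3.1. Localization and the noise estimate

**Lemma 3.1.** *Step 1 makes $O(m\Lambda)$ calls. Afterwards,*

$$0\le M\le3V\ \text{ on }C,\qquad\min_CM\le\delta+\epsilon,\qquad\epsilon\le\Delta\le\max\{\epsilon,2\delta\}\le2V.\tag{3.1}$$

*Proof.* Suppose $M(u^*)<0$ for some $u^*\in C$ after $t$ calls of Step 1. Then $\ell_j(u^*)<-\epsilon$ for all $j\le t$, so $K$ contains $u^*+(\epsilon/V)(C-u^*)$. Each $\ell_j$ is nonnegative at the centroid where it was generated, and hence is nonconstant. Grünbaum's inequality gives $(\epsilon/V)^m\le(1-1/e)^t$, so $t\le3m\Lambda$.

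The model never decreases, and $\operatorname{osc}M\le V$. Its bounds therefore follow from (2.1). By (2.1) again, Step 5 can double $\Delta$ only when $\Delta<\delta$. □

In particular, $m/\Delta>m/(3V)$, so the method cannot stop in the filling mode. Below, $F$ abbreviates the current value of $F(\Phi)$, and primes denote values after Step 7.

### 3.2. The filling mode

**Lemma 3.2.** *In each stage, the filling mode makes $O(m\Lambda\Delta^2/\epsilon^2)$ calls. Throughout this mode,*

$$F\ge\epsilon W/2\qquad\text{and}\qquad W+\beta\le3B/\epsilon.\tag{3.2}$$

*Proof.* Initially $F\ge0$ and $W=0$. Consider a step that passes the noise test. Since $L$ is affine, Lemma 2.3(i) gives $\beta(\mathbb EM-M(x))=\mathbb E\Phi-\Phi(x)\le m$. Hence

$$\mathbb EM\le M(x)+\Delta\le r(x)+2\Delta=a.$$

At a null step, $\Phi'-\Phi=\beta(r-M)_+$. Lemma 2.4(ii) applies with $\psi=M$, because $r(x)\ge\epsilon$ and $\beta a\ge2m$. By (2.2), $F$ increases by at least $1/12$.

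At a serious step, $\Phi'\ge\Phi+wr$. The standard deviation $v$ of $r$ satisfies $v\le100a$ and $wv\le1/2$. By (2.2) and Lemma 2.4(i),

$$F'-F\ge wr(x)-6\cdot10^4a^2w^2=\frac{wr(x)}2=\frac{r(x)^2}{24\cdot10^4a^2}.$$

This gain is at least $\epsilon w/2$, which proves the first part of (3.2). Since $r(x)/a\ge\epsilon/(3\Delta)$, every step gains $\Omega(\epsilon^2/\Delta^2)$. The mode ends when $F\ge B$, which bounds the number of calls.

Before each step, $W\le2F/\epsilon<2B/\epsilon$. Moreover $w\le1/\epsilon$ and $\beta\le m/\epsilon$. This gives the second part of (3.2). □

### 3.3. The repayment mode

In this mode $S:=W+\beta$ is constant. We have $S\le3B/\epsilon$ by (3.2), and also $\operatorname{osc}\Phi\le SV$ and $\Phi\le SM$.

**Lemma 3.3.** *In the repayment mode of any stage:*

(i) *a null step increases $F$ by at least $1/12$, and a serious step decreases it by at most $1$;*

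(ii) *there are at most $401m\Lambda$ serious steps and $O(m\Lambda(1+\delta/\epsilon))$ null steps.*

*Proof.* (i) Put $\psi:=(\Phi-\Phi_*)/\beta\ge0$. Then $\mathbb E\psi\le a$ by Lemma 2.3(i), and the definition of $y$ gives

$$r-M=y-\psi.$$

The noise test and the bound $\beta\le m/\Delta$ yield $y(x)\ge-\Delta\ge-a$.

At a null step, $\Phi'-\Phi=\beta(y-\psi)_+$ and $\beta a=m$. The claim follows from Lemma 2.4(ii).

At a serious step, $\Phi'\ge\Phi+w(y-\psi)$. Here $2wv\le1/2$ for the standard deviation $v$ of $y$, and $2w/\beta=1/(200m)$. Lemmas 2.4(i) and 2.3(i) give

$$\mathbb E\,e^{-2wy}\le e^{1/200+3/2},\qquad\mathbb E\,e^{2w\psi}\le\Big(1-\frac1{200m}\Big)^{-m}\le e^{1/100}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\,e^{-w(y-\psi)}\le e$. Now use (2.2).

(ii) Each serious step multiplies $\beta$ by $1-1/(400m)$. Their number is therefore at most $1+400m\ln(3V/\Delta)\le401m\Lambda$.

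The mode starts with $F\ge0$. By (2.3) and (3.1), we always have

$$F\le S(\delta+\epsilon)+2m\Lambda+\epsilon S/4=O(m\Lambda(1+\delta/\epsilon)).$$

Together with (i), this bounds the number of null steps. □

### 3.4. The total number of calls

**Theorem 3.4.** *For $0\le\delta\le V$ and $0<\epsilon\le V$, Algorithm 2.5 returns an $\epsilon$-certificate after $O(m(1+\delta/\epsilon)^2\Lambda)$ calls.*

*Proof.* By Lemmas 3.2 and 3.3, a stage makes $O(m\Lambda(\Delta^2/\epsilon^2+\delta/\epsilon))$ calls. Summing over $\Delta=\epsilon,2\epsilon,4\epsilon,\dots$ up to $\max\{\epsilon,2\delta\}$, and adding Step 1, gives the stated bound.

Consider the last stage, and let $F_1\ge B$ be the value of $F$ when repayment begins. By (3.2) and $\beta\le m/\epsilon$,

$$\epsilon S/4\le F_1/2+m/4.$$

At termination, $F\ge F_1-401m\Lambda$ by Lemma 3.3, and $\beta M\le m$ by (3.1). Hence (2.3) gives

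$$\min_CL\ge\Phi_*-m\ge F-2m\Lambda-\epsilon S/4-m\ge F_1/2-405m\Lambda>0.$$

Thus $W>0$, and the aggregate $L/W-\epsilon$ satisfies (1.3). □

This proves Theorem 1.1(i).

## 4. Lower bounds

In this section $C:=[-1,1]^m$, $\epsilon\le V/2$, and $h\equiv-V$ is evaluated exactly.

We first recall a classical bound [NeY83, BGP17]. There is an absolute $c_0\in(0,1/2]$ with the following property. For $\epsilon\le c_0V$, finding an $\epsilon$-minimizer on the cube of a convex function whose subgradients have $\ell_1$-norm at most $V/2$ takes $\Omega(m\ln(V/\epsilon))$ exact oracle calls in the worst case.

An exact oracle is admissible for every $\delta$. For such an oracle, Lemma 2.1 with $\mathring u$ a minimizer shows that an $\epsilon$-certificate yields an $\epsilon$-minimizer. Therefore

$$N_k=\Omega(m\Lambda)\quad\text{for all }k,\text{ if }\epsilon\le c_0V.\tag{4.1}$$

### 4.1. A resisting oracle

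Let $\delta>0$ and $f\equiv\delta$. At a trial point $u$, the oracle returns one of the functions

$$\ell(y)=\pm\tfrac\delta2(y_i-u_i),\qquad1\le i\le m.\tag{4.2}$$

They satisfy $\ell\le f$ on $C$, $\ell(u)=f(u)-\delta$ and $\operatorname{osc}\ell=\delta\le V$. The record value is always zero, so these functions are also the objective cuts.

Put $\eta:=4\epsilon/\delta$. Call $x\in C$ a *witness* if every stored aggregate is at most $-2\epsilon$ at $x$. While a witness exists, the method has no $\epsilon$-certificate. Initially $x=0$ is a witness.

**Lemma 4.1.** *Let $x$ be a witness before a call. Suppose that $|z|_\infty=1$, that $x+2\eta z\in C$, and that $\langle\nabla\bar\ell,z\rangle\le0$ for every stored aggregate $\bar\ell$. Then the oracle can answer so that $x$ or $x+2\eta z$ is a witness after the call, whatever the method stores.*

*Proof.* Both points are witnesses before the call. One of them, say $x'$, satisfies $|x'-u|_\infty\ge\eta$, where $u$ is the trial point. Choose the index and sign in (4.2) so that $\ell(x')\le-\delta\eta/2=-2\epsilon$. The constraint cut equals $-V\le-2\epsilon$. Convex combinations preserve these inequalities. □

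### 4.2. Aggregation

**Theorem 4.2.** *If $k\le m$, then $N_k>\delta/(8\epsilon)$.*

*Proof.* For any $k\le m$ vectors in $\mathbb R^m$, some $z\ne0$ has a nonpositive inner product with each. Indeed, either they have a common orthogonal vector, or they form a basis and all the inner products can be made $-1$. Lemma 4.1 then moves the witness by at most $2\eta$ per call. It stays in $C$ for $T$ calls whenever $T\le1/(2\eta)=\delta/(8\epsilon)$. □

For $k<m$ the witness can move in both directions along a line. Balancing these moves keeps it in the cube much longer.

**Theorem 4.3.** *Let $j:=m-k\ge1$ and $\rho:=4\ln(4m/j)$. If $\delta\ge8\rho\epsilon$, then*

$$N_k>\frac{j}{512\rho}\Big(\frac\delta\epsilon\Big)^2.$$

*Proof.* For the current witness $x$, let $\omega_i:=\cosh(\rho x_i)$ and $Q:=\sum_i\omega_i$. Initially $Q=m$. We claim that if $Q\le me^{\rho/4}$, then the oracle can answer the next call so that there is a witness with

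$$Q'\le(1+8\rho^2\eta^2/j)\,Q.\tag{4.3}$$

Let $I:=\{i:|x_i|\ge1/2\}$. Then $|I|e^{\rho/2}/2\le Q$, so $|I|\le2me^{-\rho/4}=j/2$. Let $E$ be the space of vectors that vanish on $I$ and are orthogonal to all stored gradients. Its dimension $n$ is at least $j/2$.

Take a basis $b^1,\dots,b^n$ of $E$ that is orthonormal for the inner product $\sum_i\omega_iy_iy'_i$. The numbers $\pi_i:=\sum_p(b^p_i)^2$ satisfy $\sum_i\omega_i\pi_i=n$, so $\pi_l\ge n/Q$ for some $l$. The vector $\zeta:=\sum_pb^p_lb^p\in E$ has $\zeta_l=\pi_l$ and $\sum_i\omega_i\zeta_i^2=\pi_l$. Hence $z:=\zeta/|\zeta|_\infty$ satisfies

$$\sum_i\omega_iz_i^2\le1/\pi_l\le2Q/j.$$

By assumption $2\rho\eta\le1$, so $2\eta\le1/2$. Since $z$ vanishes on $I$, both points $x\pm2\eta z$ lie in $C$. The average of their potentials is

$$\sum_i\omega_i\cosh(2\rho\eta z_i)\le Q+4\rho^2\eta^2\sum_i\omega_iz_i^2\le(1+8\rho^2\eta^2/j)\,Q,$$

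where we used $\cosh s\le1+s^2$ for $|s|\le1$. Choose the sign of $z$ that gives the smaller potential and apply Lemma 4.1. Both possible witnesses satisfy (4.3).

By induction, a witness survives $T$ calls whenever $8\rho^2\eta^2T/j\le\rho/4$. This condition is $T\le j\delta^2/(512\rho\epsilon^2)$. □

For $k\le m/2$ we have $j\ge m/2$ and $\rho<9$. Theorem 4.3 then gives $N_k=\Omega(m\delta^2/\epsilon^2)$ when $\delta\ge72\epsilon$. For smaller $\delta$ the same bound follows from (4.1). This proves Theorem 1.1(ii).

### 4.3. Selection

**Theorem 4.4.** *If $\delta\ge16\epsilon$ and $k<2m$, a method of size $k$ that works by selection needs more than $(2m-k)\delta/(16\epsilon)$ calls in the worst case.*

*Proof.* We move the witness only along the $2m$ signed coordinate vectors. At least $2m-k$ of them are not positive multiples of a stored gradient. By (4.2), each such vector has a nonpositive inner product with every stored gradient.

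Before call $T\le(2m-k)/(4\eta)$, we have $|x|_1\le2\eta(T-1)<(2m-k)/2$. So fewer than $2m-k$ signed coordinate vectors $z$ have $\langle x,z\rangle>1/2$. One of the vectors found above therefore has $\langle x,z\rangle\le1/2$. Since $2\eta\le1/2$, Lemma 4.1 applies to it. □

*Remark 4.5.* If a deterministic method never repeats a trial point, the answers above extend to a single-valued oracle on $C$. For such methods the lower bounds hold with a fixed oracle, as in [Kiw08].

## 5. Modifications for larger bundles

### 5.1. Selection instead of aggregation

The bound of Theorem 3.4 can also be attained by selection, with size $m+1$. Keep $L$ as side information. Store at most $m+1$ cuts having a convex combination with the same gradient as $L/W-\epsilon$ and no smaller constant term.

After a serious step, such a combination exists among $m+2$ cuts. Maximize its constant term while keeping its gradient and total weight fixed. This linear program has $m+1$ equations, so a basic optimal solution uses at most $m+1$ cuts. By Theorem 4.4, however, no selection rule of size below $2m$ converges linearly below the noise level.

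### 5.2. Linear convergence with $m+1$ aggregates

The next result adapts the method of simplices [YaL82]. With Theorem 4.2 it proves Theorem 1.1(iii).

**Theorem 5.1.** *For $0<\epsilon\le V$, we have $N_{m+1}\le1+4m(m+1)^2\ln(mV/\epsilon)$.*

*Proof.* Let $d:=m+1$. We maintain a simplex $P=\{u:s_i(u)\ge0,\ i=1,\dots,d\}$, where the $s_i$ are affine and $\sum_is_i\equiv d$. Each has the form

$$s_i=g_i-W_i\bar\ell_i,\qquad g_i\ge0\text{ on }C,\quad W_i\ge0,\tag{5.1}$$

where $\bar\ell_i$ is a stored aggregate, absent if $W_i=0$. Initially all $W_i=0$, $P\supset C$ and $\operatorname{vol}P\le m^m\operatorname{vol}C$. Such a $P$ is obtained by dilating a largest simplex in $C$ by the factor $-m$ about its centroid.

Let $x$ be the centroid of $P$, so that $s_i(x)=1$ for all $i$. If $x\notin C$, choose a nonconstant affine $p$ with $p(x)=0$ and $p\ge0$ on $C$. If $x\in C$, call the oracle to get a cut $\ell$ with $\ell(x)\ge0$. A constant $\ell$ is already a certificate. Otherwise put $p:=\ell(x)-\ell$.

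Write $p=\sum_i\alpha_is_i$, and scale $p$ by a positive factor so that $\sum_i\alpha_i^2=1$. Then $\sum_i\alpha_i=0$. Let $\alpha_l$ be the largest coefficient. Bounding the positive and negative coefficients separately gives $1\le(d-1)\alpha_l^2+(d-1)^2\alpha_l^2$, so $\alpha_l\ge1/d$. With $\theta:=1/(2d)$, set

$$s_i':=(1-\theta\alpha_i)s_i\quad(i\ne l),\qquad s_l':=(1-\theta\alpha_l)s_l+\theta p.$$

This preserves both $\sum_is_i\equiv d$ and (5.1). The determinant $D$ of the transformation is $\prod_{i\ne l}(1-\theta\alpha_i)$. Since $-s-s^2\le\ln(1-s)\le-s$ for $|s|\le1/2$,

$$\ln D\ge\theta\alpha_l-\theta^2\ge1/(4d^2).$$

The volume of $P$ is divided by $D$.

Suppose no convex combination of the stored aggregates is an $\epsilon$-certificate. By the minimax theorem, they are all below $-\epsilon$ at some $u^*\in C$. Then (5.1) gives $P\supset u^*+(\epsilon/V)(C-u^*)$. After $T$ updates this forces $(\epsilon/V)^m\le m^me^{-T/(4d^2)}$, which proves the bound. □

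*Remark 5.2.* Vaidya's method [Vai96] keeps $O(m)$ cuts, and the same volume argument gives a certificate in $O(m\ln(mV/\epsilon))$ calls. We have not determined the order of $N_k$ between $k$ near $m$ and the size that this method requires. The logarithmic gap between parts (i) and (ii) of Theorem 1.1 also remains open for $\epsilon\ll\delta$.

## 6. Column generation for LP problems

Following [Kiw08, section 5], consider a feasible linear program

$$\min\ \langle c,\lambda\rangle\quad\text{s.t.}\quad A\lambda\ge b,\ \lambda\ge0,\tag{6.1}$$

with $m$ rows, columns $A_i$, and $c_{\min}:=\min_ic_i>0$. Given prices $u\ge0$, the pricing oracle returns any column that maximizes $\langle A_i,u\rangle-c_i$ to within $\delta$. The natural benchmark is the optimal value after all costs are raised by $\delta$:

$$z_\delta:=\min\{\langle c+\delta\mathbf 1,\lambda\rangle:A\lambda\ge b,\ \lambda\ge0\}.$$

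Let $|\cdot|$ be the Euclidean norm, let $G$ bound $|b|$ and all $|A_i|$, and fix $R>0$. We apply Algorithm 2.5 with

$$f(u):=-\langle b,u\rangle,\quad h(u):=\max_i(\langle A_i,u\rangle-c_i),\quad C:=\{u\ge0:|u|\le R\},\quad V:=2GR,$$

evaluating $f$ exactly. In the final certificate, let $\nu$ be the total weight of the objective cuts and $\gamma_i$ the weight of column $i$.

**Theorem 6.1.** *Suppose $\delta\le2GR$ and $0<\epsilon\le\min\{2GR,c_{\min}/2\}$. After*

$$O\big(m(1+\delta/\epsilon)^2\ln(1+8GR/\epsilon)\big)$$

*pricing calls, we have $\nu>0$, and $\hat\lambda:=\gamma/\nu\ge0$ satisfies*

$$\langle c,\hat\lambda\rangle+R\,|(b-A\hat\lambda)_+|\le z_\delta+2\epsilon(1+z_\delta/c_{\min}).\tag{6.2}$$

*Proof.* The number of calls is given by Theorem 3.4. A record point $\hat u$ has $h(\hat u)\le\delta$, so weak duality gives $\tau_t\ge-z_\delta$ for all $t$. Hence (1.3) implies

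$$\nu(z_\delta-\langle b,u\rangle)+\langle A\gamma,u\rangle-\langle c,\gamma\rangle\ge-\epsilon\quad\text{for all }u\in C.\tag{6.3}$$

At $u=0$ this gives $\nu z_\delta-(1-\nu)c_{\min}\ge-\epsilon$. Therefore $\nu>0$ and $1/\nu\le2(1+z_\delta/c_{\min})$. Dividing (6.3) by $\nu$ and minimizing over $C$ gives (6.2). □

*Remark 6.2.* (i) The right side of (6.2) does not depend on $R$, and the number of calls depends on $R$ only logarithmically. For fixed $\epsilon$ and $\delta$, the bound on the constraint violation thus decreases geometrically with the budget of pricing calls, even though pricing remains inexact.

(ii) Columns often represent long vectors, such as flows or schedules. Their combination with the weights $\hat\lambda$ is obtained from a single running sum. Each generated vector is added once, with the weight chosen at Step 6, and is then discarded.

## References

[BaA00] F. Barahona and R. Anbil, *The volume algorithm: Producing primal solutions with a subgradient method*, Math. Program., 87 (2000), pp. 385–399.

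[Bla24] M. Blanchard, *Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems*, in Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

[BGP17] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[BuE19] S. Bubeck and R. Eldan, *The entropic barrier: Exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res., 44 (2019), pp. 264–276.

[Gla26] E. Gladin, *Dimension-adaptive accuracy certificates for convex optimization*, arXiv:2610.11448, 2026.

[GGD25] E. Gladin, A. Gasnikov, and P. Dvurechensky, *Accuracy certificates for convex minimization with inexact oracle*, J. Optim. Theory Appl., 204 (2025).

[KaV06] A. T. Kalai and S. Vempala, *Simulated annealing for convex optimization*, Math. Oper. Res., 31 (2006), pp. 253–266.

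[Kiw83] K. C. Kiwiel, *An aggregate subgradient method for nonsmooth convex minimization*, Math. Program., 27 (1983), pp. 320–341.

[Kiw08] K. C. Kiwiel, *A method of centers with approximate subgradient linearizations for nonsmooth convex optimization*, SIAM J. Optim., 18 (2008), pp. 1467–1489.

[LPS99] T. Larsson, M. Patriksson, and A.-B. Strömberg, *Ergodic, primal convergence in dual subgradient schemes for convex programming*, Math. Program., 86 (1999), pp. 283–312.

[LoV07] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[LoM15] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., 44 (2015), pp. 1573–1582.

[MSSV22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, *Efficient convex optimization requires superlinear memory*, in Proc. 35th Conference on Learning Theory, 2022.

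[NOR10] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[NeY83] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[Nes09] Yu. Nesterov, *Primal-dual subgradient methods for convex problems*, Math. Program., 120 (2009), pp. 221–259.

[RoN23] A. Rodomanov and Yu. Nesterov, *Subgradient ellipsoid method for nonsmooth convex problems*, Math. Program., 199 (2023), pp. 305–341.

[Spe77] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B, 23 (1977), pp. 68–74.

[Vai96] P. M. Vaidya, *A new algorithm for minimizing convex functions over convex sets*, Math. Program., 73 (1996), pp. 291–341.

[YaL82] B. Yamnitsky and L. A. Levin, *An old linear programming algorithm runs in polynomial time*, in Proc. 23rd IEEE Symposium on Foundations of Computer Science, 1982, pp. 327–328.
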